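# The Sharp Asymptotic Price of Feasible Shrinkage in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely any estimator can approach the prediction error of oracle shrinkage of OLS toward a constant target, uniformly over the mean and covariance matrix of Gaussian predictors. The noise is Gaussian, the intercept is known, $p\to\infty$, and $p/n\to\gamma_0<1$. A closed-form estimator attains the optimal excess error at every signal strength. In the worst case, this excess is $(3+o(1))\sigma^2/n$ if and only if $\gamma_0\le 2/7$.

*Keywords:* linear regression, prediction error, shrinkage, oracle inequality, second-order minimaxity

## 1. Introduction

Shrinking the ordinary least squares (OLS) coefficients improves out-of-sample prediction, provided the amount of shrinkage is well chosen. For Gaussian predictors with any mean and covariance matrix, Lassance [10, Proposition 3] finds the best constant target and the best shrinkage intensity in closed form. Both depend on unknown parameters. His plug-in version is assessed by simulation, where the loss from estimating the intensity is seen to depend mainly on the sample size $n$ and little on the dimension $p$. This leaves open how much of the oracle's performance is attainable, and whether another kind of estimator could attain more.

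We answer both questions in the same model, for large $p$ and $p/n$ bounded away from one. We first show that a closed-form estimator exceeds the oracle's error by at most $(1+o(1))\sigma^2g/n$, uniformly in all parameters, where $g$ is an explicit cubic in the oracle intensity. We then show that $g$ is the smallest possible continuous bound. No estimator of the coefficients, of whatever form, satisfies a bound that is lower at even one signal strength. Two consequences are the exact asymptotic minimax regret, which changes regime at $p/n=2/7$, and the largest share of the oracle's gain over OLS that can be guaranteed.

Shrinkage with random predictors goes back to [13] and [1], who prove that OLS is inadmissible. The closest work is that of Dicker [2]. For centered predictors, he shows that a plug-in James–Stein estimator has the same limiting risk as the oracle, and that this limit is optimal among linearly equivariant estimators. Our estimator is of his type, with an estimated target. Our contribution is the next term of the risk, its validity as a bound for every predictor mean, and its optimality without any equivariance restriction.

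For a normal mean vector, the cost of estimating the intensity is classical [4], and it is at most twice the noise variance per coordinate [3]. The metric of the loss is known in that problem, whereas here it is not. Other related results use different criteria. These include the minimaxity of OLS over unrestricted coefficients [12], performance conditional on the design [7], and data-driven spectral filters aimed at the best limiting risk [11].

The main difficulty is the lower bound, because the Hunt–Stein theorem does not apply to the full linear group. As in [8] and [6], we use the triangular group instead, and as in [6], we then look for a prior on the remaining parameters. The new ingredient is a prior under which the two relevant posterior moments are exactly Gaussian in finite samples (Proposition 2). All proofs are in Section 6.

## 2. The feasible shrinkage estimator

We observe $n>p+1$ i.i.d. draws $(\mathbf X,\mathbf y)$ from
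$$
y=\alpha+\beta^\top x+\epsilon,\qquad x\sim N(\mu,\Sigma),\quad \epsilon\sim N(0,\sigma^2),\quad x\perp\epsilon .
$$
As in [10], the intercept $\alpha$ is known, so we set it to zero. The parameters $\beta,\mu\in\mathbb R^p$, $\sigma>0$, and $\Sigma\succ0$ are unknown. With $M\equiv\Sigma+\mu\mu^\top$, the expected out-of-sample prediction error of an estimator $\hat\beta$ is
$$
\mathcal L(\hat\beta)=\sigma^2+\mathbb E[(\hat\beta-\beta)^\top M(\hat\beta-\beta)].
$$
Let
$$
V\equiv\mathbb E[\operatorname{tr}(M(\mathbf X^\top \mathbf X)^{-1})],\qquad 
\eta^2\equiv\min_c\,(\beta-c\mathbf 1_p)^\top M(\beta-c\mathbf 1_p)/\sigma^2 ,
$$
so that $\mathcal L(\hat\beta_{ols})=\sigma^2(1+V)$. Consider the family $\hat\beta(c,\delta)\equiv(1-\delta)\hat\beta_{ols}+\delta c\mathbf 1_p$. By [10, Proposition 3], minimizing $\mathcal L$ over nonrandom $(c,\delta)$ gives the oracle intensity and error
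$$
\delta^*=\frac{V}{V+\eta^2},\qquad \mathcal L^*=\mathcal L(\hat\beta_{ols})-\sigma^2\delta^*V. \tag{1}
$$
We measure an estimator by its *regret*
$$
\mathcal R(\hat\beta)\equiv(\mathcal L(\hat\beta)-\mathcal L^*)/\sigma^2 .
$$

Let $\hat c$ be the OLS coefficient of $\mathbf y$ on the single regressor $\mathbf X\mathbf 1_p$. Put $T\equiv\|\mathbf X(\hat\beta_{ols}-\hat c\mathbf 1_p)\|^2$ and $\mathrm{RSS}\equiv\|\mathbf y-\mathbf X\hat\beta_{ols}\|^2$. Our estimator is
$$
\hat\beta_F\equiv\hat\beta(\hat c,\hat\delta),\qquad 
\hat\delta\equiv\min\Big\{1,\frac{n}{p+(n-p)F}\Big\},\qquad 
F\equiv\frac{T/(p-1)}{\mathrm{RSS}/(n-p)} . \tag{2}
$$
Here $F$ is the usual statistic for testing that all coefficients are equal. Write $\gamma\equiv p/n$ and $v\equiv p/(n-p)$, and define
$$
g(\delta,v)\equiv\delta\,\big[3+(1+5v)(1-\delta)+2(1+v^2)(1-\delta)^2\big]. \tag{3}
$$

**Proposition 1** *For every $\bar\gamma<1$ there are constants $C$ and $p_0$, depending only on $\bar\gamma$, with the following property. If $p_0\le p\le\bar\gamma n$, then for all $\beta,\sigma,\mu,\Sigma$,*
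$$
\mathcal R(\hat\beta_F)\le\frac{g(\delta^*,v)}{n}\Big(1+\frac{C}{\sqrt p}\Big). \tag{4}
$$

The remainder in (4) is multiplicative. The bound therefore stays informative when $\beta$ is far from the target and the oracle's own gain is tiny. With $\lambda\equiv1-\delta$, the function $g$ splits as
$$
g(\delta,v)=\delta\big[1+(1+v)\lambda\big]+2\delta\big[(1+v\lambda)^2+\lambda^2\big]. \tag{5}
$$
In the proof, the first term is the cost of estimating the target, and the second is the cost of estimating the intensity.

## 3. Optimality among all estimators

We begin with the finite-sample identity behind the lower bound. Let $n\ge p+3$, index coordinates by $k=2,\dots,p$, and put $\nu_k\equiv n-k-1$. Consider the following independent objects:

- an upper triangular matrix $\bar R$ with independent entries, where $\bar R_{kk}>0$, $\bar R_{kk}^2\sim\chi^2_{\nu_k+2}$, and $\bar R_{kj}\sim N(0,1)$ for $j>k$;
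- a vector $\bar\xi\sim N(0,I_{p-1})$;
- variables $U_2,\dots,U_p$, where $U_k$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^{\nu_k}$.

Given $\Lambda>1$, define a random coefficient vector $\theta$ backward, from $k=p$ down to $k=2$, by
$$
\theta_k\equiv U_k\Big(\Lambda-1-\sum_{j>k}\theta_j^2\Big)^{1/2}. \tag{6}
$$
Finally, let $\bar u\equiv\bar R\theta+\bar\xi$ and $e\equiv\bar R^{-1}\bar\xi$. In the regression problem, $\bar R$ is a block of the Cholesky factor of $\mathbf X^\top\mathbf X$, and $\bar R^{-1}\bar u=\theta+e$ is the OLS estimator of $\theta$.

**Proposition 2** *Let $z\sim N(0,\Lambda I_{p-1})$, and let $W$ and $D$ be diagonal matrices with entries*
$$
W_k=\frac{n-2}{(n-k)(n-k-1)},\qquad D_k=\frac{(\Lambda-1)(n-p-2)}{(n-k-1)(n-k-2)} .
$$
*For every bounded measurable $h:\mathbb R^{p-1}\to\mathbb R^{p-1}$,*
$$
\mathbb E[e^\top\bar R^{-1}h(\bar u)]=\frac{\mathbb E[z^\top Wh(z)]}{\Lambda},\qquad
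\mathbb E[\theta^\top\bar R^{-1}h(\bar u)]=\frac{\mathbb E[z^\top Dh(z)]}{\Lambda}. \tag{7}
$$
*Moreover, for every measurable $\psi\ge0$,*
$$
\mathbb E[\psi(z)]\le\frac{n-3}{n-p-2}\,\mathbb E[\psi(\bar u)]. \tag{8}
$$

The matrices $W$ and $D$ are almost proportional. As a result, treating the coordinates unequally gains only $O(n^{-2})$ over scalar shrinkage under the priors we use, which is negligible next to the regret. We apply this in the regime
$$
p\to\infty,\qquad p/n\to\gamma_0\in[0,1),\qquad v_0\equiv\gamma_0/(1-\gamma_0). \tag{9}
$$

**Proposition 3** *Let $f:[0,1]\to\mathbb R$ be continuous. Suppose that, along a sequence satisfying (9), some estimators $\hat\beta$, possibly randomized, satisfy*
$$
\mathcal R(\hat\beta)\le f(\delta^*)/n\qquad\text{for all }\beta,\sigma,\Sigma\text{, with }\mu=0. \tag{10}
$$
*Then $f(\delta)\ge g(\delta,v_0)$ for every $\delta\in[0,1]$.*

We note three points. First, the conclusion is pointwise, so accepting a larger constant for some signal strengths does not buy a smaller one elsewhere. Second, it holds even if $\mu=0$ is known. Third, (10) must hold for every $\Sigma$, however ill-conditioned. This is why there is no conflict with ridge regression beating linear shrinkage when $\Sigma=I_p$ [10, Table 1].

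## 4. The price of feasibility

Propositions 1 and 3 together determine two minimax constants. Below, $\hat\beta$ ranges over all estimators, and the inner extremum is over all $\beta,\sigma,\mu,\Sigma$.

**Proposition 4** *In the regime (9), the following holds, and $\hat\beta_F$ attains both values.*

1. *The minimax regret satisfies*
$$
n\,\inf_{\hat\beta}\ \sup\ \mathcal R(\hat\beta)\ \to\ K(\gamma_0)\equiv\max_{0\le\delta\le1}g(\delta,v_0).
$$
*We have $K(\gamma_0)=3$ if $\gamma_0\le2/7$, and $K(\gamma_0)>3$ otherwise.*

2. *The largest share of the oracle's gain that can be guaranteed is*
$$
\sup_{\hat\beta}\ \inf\ \frac{\mathcal L(\hat\beta_{ols})-\mathcal L(\hat\beta)}{\mathcal L(\hat\beta_{ols})-\mathcal L^*}
=1-(1+o(1))\Big(\frac6p+\frac{2}{n-p}-\frac3n\Big).
$$

In particular, for $p$ large enough in this regime, $\hat\beta_F$ has strictly smaller prediction error than OLS at every parameter value. Thus the dominance that [10, Proposition 3] establishes for the oracle also holds for a feasible estimator. Table 1 evaluates the limiting formulas.

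*Table 1: The function $g(\delta,v_0)$, the minimax constant $K$, and the limit of $p$ times the lost share in part 2 of Proposition 4.*

| $\gamma_0$ | $\delta=1$ | $\delta=0.75$ | $\delta=0.5$ | $\delta=0.25$ | $K$ | $p\times$ lost share |
|---|---|---|---|---|---|---|
| 0 | 3 | 2.53 | 2.00 | 1.22 | 3 | 6.00 |
| 1/5 | 3 | 2.77 | 2.33 | 1.47 | 3 | 5.90 |
| 1/2 | 3 | 3.56 | 3.50 | 2.44 | 3.63 | 6.50 |
| 3/4 | 3 | 6.19 | 8.00 | 6.56 | 8.04 | 9.75 |

For $n\ge2p$, which covers the simulations in [10], $K$ lies between 3 and 3.64. This agrees with the observation there that the cost of estimation is governed by $n$. For larger $p/n$, the dimension matters considerably.

## 5. Conclusion

In Gaussian regression with a known intercept, $p\to\infty$, and $p/n\to\gamma_0<1$, the oracle error of [10] can be approached to within $(1+o(1))\sigma^2g(\delta^*,v)/n$, for every predictor mean and covariance matrix. No estimator admits a smaller continuous bound that is uniform over covariance matrices. A single $F$ statistic therefore suffices to calibrate the shrinkage optimally to second order. We have not made the constants in Proposition 1 explicit, and our results do not cover fixed $p$, the case $p/n\to1$, or non-Gaussian predictors.

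## 6. Proofs of results

Throughout, $\iota_k$ is the $k$th unit vector, $S\equiv\mathbf X^\top\mathbf X=R^\top R$ with $R$ upper triangular with positive diagonal, and $u\equiv R\hat\beta_{ols}$. When $\sigma=1$, we have $u=R\beta+\xi$, where $\xi\sim N(0,I_p)$, $\mathrm{RSS}\sim\chi^2_{n-p}$, and $\mathbf X$ are independent.

We write $G(x,y)\equiv x^2/(x+y)$, so the oracle's gain in (1) is $\sigma^2G(V,\eta^2)$. At a point with $x/(x+y)=\delta$, the partial derivatives of $G$ are $2\delta-\delta^2$ and $-\delta^2$.

### 6.1. Proof of Proposition 1

The regret of (2) is unchanged by a linear change of predictors that carries the target direction along. It is also unchanged by a shift of $\beta$ in that direction and by rescaling $y$. We may thus assume that $\sigma=1$, $M=I_p$, the target direction is $\iota_1$, $\beta=\eta\iota_2$, and $\mu\in\operatorname{span}(\iota_1,\iota_2,\iota_3)$. Then $\Sigma=I_p-\mu\mu^\top$, so $x_4,\dots,x_p$ are i.i.d. $N(0,1)$ and independent of $x_1,x_2,x_3$.

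In this proof, $Z=O(b)$ means that for each fixed $r$ we have $(\mathbb E|Z|^r)^{1/r}\le C_rb$ once $p\ge p_r$, where $C_r$ and $p_r$ depend only on $r$ and $\bar\gamma$. Such bounds multiply by Hölder's inequality. Put
$$
s\equiv v+\eta^2,\qquad\delta\equiv v/s,\qquad\lambda\equiv1-\delta .
$$
We use repeatedly that $1/n\asymp v/p$, $\ \gamma(1+v)=v$, and $\delta\eta^2=v\lambda$.

*Step 1: the design.* A noncentral chi-squared variable $N=(\sqrt\varkappa+Z)^2+\chi^2_{k-1}$, with $Z\sim N(0,1)$, satisfies $\varkappa\le 2N+2Z^2$. Hence, uniformly in $\varkappa$ and in $k\ge\min(p-1,n-p)$,
$$
(k+\varkappa)/N\le2+(k+2Z^2)/\chi^2_{k-1}=O(1). \tag{11}
$$

Let $w_k\equiv\|R^{-1}\iota_k\|^2$, so that $V=\sum_k\mathbb E[w_k]$. The sum $w_1+w_2+w_3$ is the trace of the inverse Gram matrix of the first three predictors. Rotate these three so that only the first has nonzero mean. The first squared diagonal entry of their Cholesky factor is then a multiple of a noncentral $\chi^2_n$ variable, with mean $n$. The other entries have the central Bartlett distribution. By (11), $w_1+w_2+w_3=O(1/n)$.

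Since $S_{11}-n$, $S_{22}-n$, and $S_{12}$ are $O(\sqrt n)$, it follows that
$$
w_1=n^{-1}+O(n^{-3/2}),\qquad R_{22}^2=S_{22}+O(1),\qquad w_2R_{22}^2=1+S_{12}^2/S_{11}^2=1+O(1/n). \tag{12}
$$

For $k\ge4$, column $k$ of $R$ is independent of the earlier columns, with standard normal entries above the diagonal and $R_{kk}^2\sim\chi^2_{n-k+1}$. Given the earlier columns, $w_k$ thus has mean $(1+\sum_{j<k}w_j)/(n-k-1)$. Let $\bar w$ be the conditional mean of $(p-2)^{-1}\sum_{k\ge3}w_k$ given the first three columns of $\mathbf X$. Then
$$
(p-2)\bar w=w_3+\frac{p-3}{n-p-1}(1+w_1+w_2+w_3)=v+O(1/n). \tag{13}
$$
In particular, $V=v(1+O(1/p))$ and $\delta^*=\delta(1+O(1/p))$.

*Step 2: an exact expression for the gain.* We have $u_2=\eta R_{22}+\xi_2$ and $T=u_2^2+Y$, where $Y\equiv\sum_{k\ge3}\xi_k^2\sim\chi^2_{p-2}$. The difference between OLS and the fitted target is $d\equiv\sum_{k\ge2}u_kR^{-1}\iota_k$.

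With an intensity $\delta'$ that is a function of $(T,\mathrm{RSS})$, the estimation error is
$$
\xi_1R^{-1}\iota_1+(1-\delta')d-\eta R_{22}R^{-1}\iota_2 .
$$
Given $(\mathbf X,T,\mathrm{RSS})$, the variable $\xi_1$ is centered and independent of $d$, and the mean of $d$ is a nonnegative multiple of $R^{-1}\iota_2$. Replacing $\delta'$ by one when $\delta'>1$ therefore cannot increase the risk. It suffices to prove (4) for the untruncated intensity $\tilde\delta\equiv n/(p+(n-p)F)$.

The gain over OLS from this intensity is $\Gamma\equiv\mathbb E[2\tilde\delta\,d^\top R^{-1}\xi-\tilde\delta^2\|d\|^2]$. Define
$$
A\equiv w_2u_2^2+\bar wY,\qquad B\equiv w_2\xi_2^2+\bar wY,\qquad \delta_0\equiv\mathbb E[B]/\mathbb E[A].
$$
Average over $\xi_1$, over the direction of $(\xi_3,\dots,\xi_p)$, and over the last $p-3$ columns of $\mathbf X$. This gives
$$
\begin{aligned}
\Gamma&=\mathbb E[2\tilde\delta B-\tilde\delta^2A]+2\,\mathbb E[\tilde\delta\,\eta R_{22}w_2\xi_2]\\
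&=\frac{(\mathbb E B)^2}{\mathbb E A}-\mathbb E[(\tilde\delta-\delta_0)^2A]-2\,\mathbb E[(\tilde\delta-\delta_0)(\delta_0A-B)]+2\,\mathbb E[\tilde\delta\,\eta R_{22}w_2\xi_2].
\end{aligned}\tag{14}
$$
We evaluate each term up to $O(\rho)$, where $\rho\equiv\delta/(n\sqrt p)\asymp\delta vp^{-3/2}$.

*Step 3: the cost of the target.* We have $\mathbb E B=V-\mathbb E w_1$ and $\mathbb E A=\mathbb E B+\eta^2\,\mathbb E[w_2R_{22}^2]$. The Gaussian moment formula gives
$$
\mathbb E[S_{12}^2]=n\,\mathbb E[x_1^2x_2^2]=n(1-2\mu_1^2\mu_2^2)\le n .
$$
By (12), $1\le\mathbb E[w_2R_{22}^2]\le1+n^{-1}+O(n^{-3/2})$. The mean value theorem for $G$ yields
$$
G(V,\eta^2)-\frac{(\mathbb E B)^2}{\mathbb E A}\le\frac{2\delta-\delta^2+\delta^2\eta^2}{n}+O(\rho)=\frac{\delta[1+(1+v)\lambda]}{n}+O(\rho). \tag{15}
$$

*Step 4: the cost of the intensity.* Introduce the independent centered variables
$$
\zeta_1\equiv\frac{S_{22}}n-1,\quad\zeta_2\equiv\frac{\eta\xi_2}{\sqrt n},\quad\zeta_3\equiv\frac{Y-p+2}{n},\quad\zeta_4\equiv\frac{\mathrm{RSS}}{n-p}-1 .
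$$
Here $\zeta_1,\zeta_4=O(n^{-1/2})$, $\ \zeta_2=O(s/\sqrt p)$, and $\zeta_3=O(v/\sqrt p)$. From (12) and (13),
$$
\begin{aligned}
A&=s+2\zeta_2+(1+v)\zeta_3+O(s/p),\\
B&=v+(1+v)\zeta_3+O(v/p),\\
T/n&=\gamma+\eta^2+\eta^2\zeta_1+2\zeta_2+\zeta_3+O(s/p).
\end{aligned}
$$
Thus $\delta_0=\delta(1+O(1/p))$. Moreover,
$$
\frac{v}{\tilde\delta}=v\gamma+\frac{p}{p-1}\,\frac{T/n}{1+\zeta_4}=s+H+O(s/p),
$$
where $H\equiv\eta^2\zeta_1+2\zeta_2+\zeta_3-(\gamma+\eta^2)\zeta_4=O(s/\sqrt p)$. Applying (11) to $T$ given $\mathbf X$ shows that $n/T=O(1/s)$, so $\tilde\delta=O(\delta)$. Consequently,
$$
\tilde\delta-\delta_0=-\frac\delta sH+O(\delta/p),\qquad
\delta_0A-B=2\delta\zeta_2-\lambda(1+v)\zeta_3+O(v/p). \tag{16}
$$
The leading terms in (16) are $O(\delta/\sqrt p)$ and $O(v/\sqrt p)$, respectively.

Since $n\,\mathbb E[\zeta_1^2]=2-2\mu_2^4\le2$,
$$
n\,\mathbb E[H^2]\le2\eta^4+4\eta^2+2\gamma+2(1+v)(\gamma+\eta^2)^2=2(2+v)\eta^4+4(1+v)\eta^2+2v .
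$$
Substituting $\eta^2=v\lambda/\delta$, we obtain from (16)
$$
\mathbb E[(\tilde\delta-\delta_0)^2A]=\frac{\delta^2}{s}\mathbb E[H^2]+O(\rho)\le\frac{2\delta[(1+v\lambda)^2-\lambda^2]}{n}+O(\rho),
$$
$$
\mathbb E[(\tilde\delta-\delta_0)(\delta_0A-B)]=-\frac\delta s\cdot\frac{4\delta\eta^2-2\lambda v}{n}+O(\rho)=-\frac{2\delta^2\lambda}{n}+O(\rho).
$$

For the last term of (14), integrate by parts in $\xi_2$. Since $\eta R_{22}w_2u_2=\eta^2+O(s/\sqrt p)$,
$$
\mathbb E[\tilde\delta\,\eta R_{22}w_2\xi_2]
=-\mathbb E\Big[\frac{\tilde\delta^2}{v}\cdot\frac{2p\,\eta R_{22}w_2u_2}{(p-1)n(1+\zeta_4)}\Big]
=-\frac{2\delta\lambda}{n}+O(\rho).
$$

Insert these three expressions and (15) into (14). Because $4\delta\lambda-4\delta^2\lambda=4\delta\lambda^2$, formula (5) gives
$$
\mathcal R(\hat\beta_F)\le G(V,\eta^2)-\Gamma\le g(\delta,v)/n+O(\rho).
$$
This implies (4), because $g(\delta,v)\ge3\delta$ and $g(\delta,v)=g(\delta^*,v)+O(\delta/p)$. ∎

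### 6.2. Proof of Proposition 2

Fix $a,\omega\in\mathbb R^{p-1}$ and put $b\equiv\bar R^{-1}a$. All expectations below are finite by Hölder's inequality, since $\theta$ is bounded and $\mathbb E\|\bar R^{-1}\|^3<\infty$.

We reveal the rows of $(\bar R,\bar\xi,\theta)$ from $k=p$ down to $k=2$. Before row $k$ is revealed, the following quantities are known, with all sums over $j>k$:
$$
\ell\equiv\Lambda-1-\sum\theta_j^2,\quad \kappa\equiv1-\sum\theta_je_j,\quad Q\equiv\sum b_j\theta_j,\quad P\equiv\sum b_je_j,\quad J\equiv\ell P-\kappa Q .
$$
A subscript $+$ denotes the same quantities with sums over $j\ge k$. Write $\nu=\nu_k$. Let $\langle\Psi\rangle$ be the conditional expectation of $\Psi\exp(\omega_k\bar u_k-\Lambda\omega_k^2/2)$ given the rows $j>k$.

The $\chi^2_{\nu+2}$ density is $x/\nu$ times the $\chi^2_\nu$ density. We may therefore compute $\nu\langle\Psi\rangle$ by taking $\bar R_{kk}^2\sim\chi^2_\nu$ and replacing $\Psi$ by $\bar R_{kk}^2\Psi$. After this change, $(\bar R_{kk}^2,\bar R_{kk}\theta_k)$ is distributed as $(\|Z\|^2,\sqrt\ell Z_1)$ with $Z\sim N(0,I_\nu)$. Hence
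$$
\bar u_k=\sqrt\ell Z_1+\sum_{j>k}\bar R_{kj}\theta_j+\bar\xi_k
$$
is Gaussian with variance exactly $\Lambda$. The exponential factor then only shifts the means of $Z_1$, $\bar R_{kj}$, and $\bar\xi_k$ to $\omega_k\sqrt\ell$, $\omega_k\theta_j$, and $\omega_k$.

Under the shifted law, $\bar R_{kk}\theta_k$ has mean $\omega_k\ell$ and variance $\ell$. It is independent of the pair
$$
\bar R_{kk}e_k=\bar\xi_k-\sum_{j>k}\bar R_{kj}e_j,\qquad \bar R_{kk}b_k=a_k-\sum_{j>k}\bar R_{kj}b_j ,
$$
which has means $\omega_k\kappa$ and $a_k-\omega_kQ$, and covariance $P$. Therefore
$$
\nu\langle1\rangle=\nu+\omega_k^2\ell,\qquad
\nu\langle\theta_k^2\rangle=\ell+\omega_k^2\ell^2,\qquad
\nu\langle\theta_ke_k\rangle=\omega_k^2\ell\kappa,
$$
$$
\nu\langle b_k\theta_k\rangle=\omega_k\ell(a_k-\omega_kQ),\qquad
\nu\langle b_ke_k\rangle=P+\omega_k\kappa(a_k-\omega_kQ).
$$

The quartic terms in $J_+$ cancel, leaving
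$$
J_+=J-P\theta_k^2+\ell b_ke_k-\kappa b_k\theta_k+Q\theta_ke_k .
$$
Substitution gives a closed recursion:
$$
\langle\kappa_+\rangle=\kappa,\qquad\langle J_+\rangle=J,\qquad\langle\ell_+\rangle=\Big(1-\frac1\nu\Big)\ell,
$$
$$
\langle Q_+\rangle=Q+\frac{a_k\omega_k\ell}{\nu},\qquad
\langle P_+\rangle=\Big(1+\frac1\nu\Big)P+\frac{a_k\omega_k\kappa+\omega_k^2J}{\nu}.
$$

The initial values are $\ell=\Lambda-1$, $\kappa=1$, and $P=Q=J=0$. Moreover,
$$
\frac1{\nu_k}\prod_{2\le j<k}\Big(1+\frac1{\nu_j}\Big)=W_k,\qquad
\frac{\Lambda-1}{\nu_k}\prod_{j>k}\Big(1-\frac1{\nu_j}\Big)=D_k .
$$
With $E_\omega\equiv\exp(\omega^\top\bar u-\Lambda\|\omega\|^2/2)$, iterating the recursion yields
$$
\mathbb E[E_\omega\, b^\top e]=a^\top W\omega,\qquad
\mathbb E[E_\omega\, b^\top\theta]=a^\top D\omega,\qquad
\mathbb E\Big[E_\omega\Big(1-\frac{\|\theta\|^2}{\Lambda-1}\Big)\Big]=\frac{n-p-2}{n-3}.
$$
On the other hand, $\mathbb E[z\exp(\omega^\top z-\Lambda\|\omega\|^2/2)]=\Lambda\omega$. Laplace transforms determine signed measures, so the first two identities give (7).

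The third identity shows that reweighting by $\frac{n-3}{n-p-2}\big(1-\|\theta\|^2/(\Lambda-1)\big)$ turns the law of $\bar u$ into that of $z$. This weight is at most $\frac{n-3}{n-p-2}$, which gives (8). ∎

### 6.3. Proof of Proposition 3

By continuity, it suffices to fix $\delta\in(0,1)$. Put $\lambda\equiv1-\delta$. Change the basis of the predictors so that the target direction is $\iota_1$. Since $\mu=0$, we have $V=p/(n-p-1)$. Constants $C$ may depend on $\delta$ and $\gamma_0$.

*Step 1: reduction by the triangular group.* This step is the Hunt–Stein argument [9], which we spell out. By the Rao–Blackwell theorem, we may assume that the estimator is a function of the Gram matrix of $(\mathbf X,\mathbf y)$. Consider the maps
$$
(\mathbf X,\mathbf y)\mapsto(\mathbf XN,\ r\mathbf y+c\mathbf X\iota_1),
$$
where $N$ is upper triangular with positive diagonal, $r>0$, and $c\in\mathbb R$. They form a group of triangular matrices, which is solvable. The group acts on coefficients by $\beta\mapsto N^{-1}(r\beta+c\iota_1)$. It preserves $\delta^*$ and the loss divided by $\sigma^2$.

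The laws of the Gram matrix all have positive continuous densities on the positive definite cone. Let $\mathcal K$ be the set of estimators satisfying (10), modulo null sets. In the $L^2$ space of any one of these laws, $\mathcal K$ is nonempty, convex, bounded, and closed by Fatou's lemma. It is thus weakly compact.

Integrals against bounded functions with compact support in the cone are weakly continuous and separate points, so they generate the topology of $\mathcal K$. The group permutes these functionals up to additive constants. It therefore acts on $\mathcal K$ by continuous affine maps. The Markov–Kakutani theorem states that commuting continuous affine self-maps of a compact convex set have a common fixed point. Applying it along the derived series gives an estimator $\hat\beta\in\mathcal K$ fixed by the whole group.

Write $u=(u_1,\bar u)$. The group acts simply transitively on $(R,u_1,\mathrm{RSS})$ and fixes $\bar u/\sqrt{\mathrm{RSS}}$. Each group element leaves $(R\hat\beta-u_1\iota_1)/\sqrt{\mathrm{RSS}}$ unchanged almost everywhere. By Fubini's theorem, this vector is almost everywhere a function of $\bar u/\sqrt{\mathrm{RSS}}$. Hence
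$$
\hat\beta=R^{-1}(u_1+h_1,\ h^\top)^\top,
$$
where $h_1$ and $h$ are functions of $(\bar u,\sqrt{\mathrm{RSS}})$ that are positively homogeneous of degree one.

Now take $\Sigma=I_p$, $\sigma=1$, and $\beta=(0,\theta^\top)^\top$, so that $\eta^2=\|\theta\|^2$. By the Bartlett decomposition, the lower right block $\bar R$ of $R$ and the vector $\bar u$ are as in Section 3. The last $p-1$ coordinates of $\hat\beta$ equal $\bar R^{-1}h$. The first is
$$
\hat\beta_1=\Big(\xi_1+h_1-\sum_{j\ge2}R_{1j}(\hat\beta_j-\theta_j)\Big)\Big/R_{11}.
$$
The first row of $(R,\xi)$ is independent of $(\bar R,\bar u,\mathrm{RSS})$, and $\mathbb E[R_{11}^{-2}]=1/(n-2)$. Thus
$$
\mathcal L(\hat\beta)\ge\frac{n-1}{n-2}\big(1+\mathbb E\|\bar R^{-1}h-\theta\|^2\big). \tag{17}
$$

*Step 2: the prior.* Put $\Lambda_0\equiv1+(1+v_0)\lambda/\delta$. Let $p^{1/4}\log(\Lambda/\Lambda_0)$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, so that $\Lambda>1$ for large $p$. Given $\Lambda$, draw $\theta$ from (6). From now on, expectations include this prior.

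A telescoping product of beta variables shows that, given $\Lambda$,
$$
\|\theta\|^2/(\Lambda-1)\sim\mathrm{Beta}\big((p-1)/2,\ (n-p-2)/2\big). \tag{18}
$$
Define
$$
v_1\equiv\operatorname{tr}W=\frac{p-1}{n-p-1},\qquad
m_\Lambda\equiv\operatorname{tr}D=\frac{(\Lambda-1)(p-1)}{n-3},\qquad
\delta_\Lambda\equiv\frac{v_1}{v_1+m_\Lambda}.
$$
Then $m_\Lambda=\mathbb E[\|\theta\|^2\mid\Lambda]$, and $\delta_\Lambda\to\delta$ uniformly on the support of the prior.

The ratio $D_k/W_k$ is proportional to $1+2/(n-k-2)$, and $m_\Lambda/v_1$ is a weighted average of these ratios. Since $W_k\le C/n$, in operator norm
$$
\|D-(m_\Lambda/v_1)W\|\le C/n^2 . \tag{19}
$$

*Step 3: scalar shrinkage is nearly Bayes.* Let $\tilde{\mathbb E}$ refer to the auxiliary experiment in which $\Lambda$ has the prior above and one observes $t=\Lambda\chi^2_{p+1}/\chi^2_{n-p}$, with independent chi-squared variables. Take $z$ independent of $\mathrm{RSS}$. Size-biasing the chi-squared law gives
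$$
\mathbb E\big[\psi(\|z\|^2/\mathrm{RSS},\Lambda)\,\|z\|^2/\Lambda\big]=(p-1)\,\tilde{\mathbb E}[\psi(t,\Lambda)]. \tag{20}
$$

Define $\phi(t)\in(0,1)$ by $1/\phi(t)=\tilde{\mathbb E}[1/\delta_\Lambda\mid t]$. Evaluate $\phi$ at $\|\bar u\|^2/\mathrm{RSS}$ and put $\Delta\equiv h-(1-\phi)\bar u$. Then
$$
\bar R^{-1}h-\theta=\Phi+\bar R^{-1}\Delta,\qquad\Phi\equiv(1-\phi)\bar R^{-1}\bar u-\theta=(1-\phi)e-\phi\theta .
$$
Expand
$$
\|\Phi\|^2=(1-\phi)^2(\theta+e)^\top\bar R^{-1}\bar u-2(1-\phi)\theta^\top\bar R^{-1}\bar u+\|\theta\|^2 .
$$
Apply (7) given $(\Lambda,\mathrm{RSS})$, average over the direction of $z$, and use (20). The result is
$$
\mathbb E\|\Phi\|^2=\tilde{\mathbb E}[(1-\phi)^2v_1+\phi^2m_\Lambda]
=v_1-\mathbb E[G(v_1,m_\Lambda)]+v_1\,\tilde{\mathbb E}\big[(\phi-\delta_\Lambda)^2/\delta_\Lambda\big]. \tag{21}
$$

Let $\varepsilon^2\equiv\mathbb E\|\bar R^{-1}\Delta\|^2$, which is finite by (10) and (17). The operator norm of $\bar R$ is distributed as that of an $(n-1)\times(p-1)$ standard Gaussian matrix, so $\mathbb E\|\bar R\|^4\le Cn^2$. Also, $\|\bar R\theta\|^2/\|\theta\|^2\sim\chi^2_{n-1}$ given $\theta$, so (18) gives $\mathbb E\|\bar u\|^4\le Cp^2$.

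Let $\Delta_z$ denote $\Delta$ with $\bar u$ replaced by $z$. By (8) and Hölder's inequality,
$$
\mathbb E[\|z\|\,\|\Delta_z\|]\le C\,\mathbb E[\|\bar u\|\,\|\bar R\|\,\|\bar R^{-1}\Delta\|]\le C\sqrt{np}\,\varepsilon . \tag{22}
$$
These moment bounds also justify applying (7) to the unbounded functions in this step, by truncation and dominated convergence.

With $\phi$ evaluated at $\|z\|^2/\mathrm{RSS}$ on the right, (7) gives
$$
\mathbb E[\Phi^\top\bar R^{-1}\Delta]
=\mathbb E\Big[\Big(1-\frac{\phi}{\delta_\Lambda}\Big)\frac{z^\top W\Delta_z}{\Lambda}\Big]
-\mathbb E\Big[\frac{\phi\,z^\top(D-(m_\Lambda/v_1)W)\Delta_z}{\Lambda}\Big].
$$
By homogeneity, the average of $z^\top W\Delta_z$ over the direction of $z$ has the form $\|z\|^2\psi(\|z\|^2/\mathrm{RSS})$, where $\psi$ does not depend on $\Lambda$. By (20), the first term equals $(p-1)\tilde{\mathbb E}[(1-\phi/\delta_\Lambda)\psi(t)]$, which is zero by the definition of $\phi$. By (19) and (22), the second term is at most $C\varepsilon/n$ in absolute value. Hence
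$$
\mathbb E\|\bar R^{-1}h-\theta\|^2\ge\mathbb E\|\Phi\|^2-2C\varepsilon/n+\varepsilon^2\ge\mathbb E\|\Phi\|^2-C^2/n^2 . \tag{23}
$$

*Step 4: estimating the intensity.* The variable $\log t$ follows a smooth location family with parameter $\log\Lambda$. Its Fisher information is
$$
I=\frac{(p+1)(n-p)}{2(n+3)}\sim\frac{p}{2(1+v_0)} .
$$
The prior of $\log\Lambda$ has Fisher information $\pi^2\sqrt p=o(I)$. The van Trees inequality [5] bounds the Bayes mean squared error from below by the squared mean derivative of the estimand, divided by the sum of these two informations:
$$
\tilde{\mathbb E}[(\phi-\delta_\Lambda)^2]\ge\frac{(\mathbb E[d\delta_\Lambda/d\log\Lambda])^2}{I+\pi^2\sqrt p}.
$$
The derivative converges uniformly to $-\delta^2\Lambda_0/(1+v_0)$. Moreover, $\delta\Lambda_0=1+v_0\lambda$ and $v_1/p\sim(1+v_0)/n$. Therefore
$$
v_1\,\tilde{\mathbb E}\big[(\phi-\delta_\Lambda)^2/\delta_\Lambda\big]\ge\frac{2\delta(1+v_0\lambda)^2+o(1)}{n}. \tag{24}
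$$

*Step 5: comparison with the oracle.* We have $\frac{n-1}{n-2}(1+v_1)=1+V$ and $\mathcal L^*=1+V-G(V,\|\theta\|^2)$. Combining (17), (21), (23), and (24) gives
$$
\begin{aligned}
\mathbb E[\mathcal R(\hat\beta)]\ge{}&\mathbb E\Big[G(V,m_\Lambda)-\frac{n-1}{n-2}G(v_1,m_\Lambda)\Big]
+\mathbb E\big[G(V,\|\theta\|^2)-G(V,m_\Lambda)\big]\\
&+\frac{2\delta(1+v_0\lambda)^2+o(1)}{n}.
\end{aligned}
$$

Since $V-v_1=1/(n-p-1)$, the first expectation equals
$$
\frac{(2\delta-\delta^2)(1+v_0)-v_0\delta+o(1)}{n}=\frac{\delta[1+(1+v_0)\lambda]+o(1)}{n}.
$$

For the second expectation, (18) gives
$$
\operatorname{Var}(\|\theta\|^2\mid\Lambda)=\frac{2m_\Lambda^2(n-p-2)}{(p-1)(n-1)},\qquad
\mathbb E\big|\|\theta\|^2-m_\Lambda\big|^3\le CV^3p^{-3/2}.
$$
The third derivative of $G(V,\cdot)$ is at most $6/V^2$ in absolute value. By Taylor's theorem, the second expectation equals
$$
\mathbb E\Big[\frac{V^2\operatorname{Var}(\|\theta\|^2\mid\Lambda)}{(V+m_\Lambda)^3}\Big]+o(1/n)=\frac{2\delta\lambda^2+o(1)}{n}.
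$$

By (5), $n\,\mathbb E[\mathcal R(\hat\beta)]\ge g(\delta,v_0)+o(1)$. Under the prior, $\delta^*=V/(V+\|\theta\|^2)\to\delta$ in probability. Thus (10) gives $n\,\mathbb E[\mathcal R(\hat\beta)]\le f(\delta)+o(1)$, and so $f(\delta)\ge g(\delta,v_0)$. ∎

### 6.4. Proof of Proposition 4

For part 1, the upper bound is Proposition 1. If some estimators had worst-case regret at most $K'/n$ along a subsequence, with $K'<K(\gamma_0)$, then $f\equiv K'$ would contradict Proposition 3.

To locate the threshold, write
$$
g(1-\lambda,v)=3+(5v-2)\lambda+(1-5v+2v^2)\lambda^2-2(1+v^2)\lambda^3 .
$$
If $v>2/5$, this exceeds 3 for small $\lambda>0$. If $v=2/5$, every nonconstant coefficient is nonpositive. By (3), $g$ is nondecreasing in $v$ and $g(1,v)=3$. The maximum therefore equals 3 exactly when $v_0\le2/5$, that is, when $\gamma_0\le2/7$.

For part 2, one minus the share equals $\mathcal R(\hat\beta)/(\delta^*V)$ by (1), and $V/v\to1$ uniformly in the parameters by (13). The supremum of $g(\delta,v)/\delta$ is $6+5v+2v^2$, approached as $\delta\to0$. By Proposition 1, $\hat\beta_F$ therefore loses a share of at most
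$$
(1+o(1))\frac{6+5v+2v^2}{nv}=(1+o(1))\Big(\frac6p+\frac2{n-p}-\frac3n\Big).
$$
If some estimators improved on this by a constant factor along a subsequence, then (10) would eventually hold with $f(\delta)=K'\delta$ for some $K'<6+5v_0+2v_0^2$. This contradicts Proposition 3 for small $\delta>0$. ∎

## References

[1] Baranchik, A.J., 1973. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Annals of Statistics* 1, 312–321.

[2] Dicker, L.H., 2013. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics* 7, 1806–1834. See also arXiv:1102.2952.

[3] Donoho, D.L., Johnstone, I.M., 1995. Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association* 90, 1200–1224.

[4] Efron, B., Morris, C., 1973. Stein's estimation rule and its competitors: An empirical Bayes approach. *Journal of the American Statistical Association* 68, 117–130.

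[5] Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

[6] Giri, N., Kiefer, J., Stein, C., 1963. Minimax character of Hotelling's $T^2$ test in the simplest case. *Annals of Mathematical Statistics* 34, 1524–1535.

[7] Huber, N., Leeb, H., 2012. Shrinkage estimators for prediction out-of-sample: Conditional performance. arXiv:1209.0899.

[8] James, W., Stein, C., 1961. Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* 1, 361–379.

[9] Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics* 28, 573–601.

[10] Lassance, N., 2023. An analytical shrinkage estimator for linear regression. LIDAM Reprint LFIN 2023/03, UCLouvain.

[11] Lu, T., Goodhill, G.J., Hu, H., 2026. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

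[12] Mourtada, J., 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50, 2157–2178.

[13] Stein, C., 1960. Multiple regression. In *Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling*. Stanford University Press, 424–443.
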